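# Consistency and Self-Tuning of the Length²/Area Prior for Dynamic Contours

Claude

*Autonomous unpublished manuscript*

## Abstract

Storvik reconstructs a simply connected object from a noisy image using a prior whose energy is a weight $\alpha$ times the squared contour length $L^2$ divided by the area $A$. We determine what this prior does on an $N\times N$ image as $N\to\infty$. The pixels are independent and follow two known Gaussian distributions with a common covariance. The true object has area of order $N^2$, has perimeter $O(N)$ and lies away from the edge of the image.

For fixed $\alpha$, the fraction of misclassified pixels tends to zero if and only if the contrast reaches a critical value, which depends neither on $\alpha$ nor on the object. Below this value the contour fills the background. The critical value is strictly smaller for the MAP estimate than for a sample from the posterior distribution.

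If the contrast is below the critical value and $1\ll\alpha\ll N$, the contour tunes itself to a phase transition: $2\alpha L/A$ converges to the critical line tension of a self-avoiding polygon in the noise. The number of errors is then of order $N^2/\alpha$. A weight of order $N$ gives $O(N)$ errors at every contrast.

## 1 Introduction

A prior for the outline of an object usually carries two kinds of information: a hard constraint on topology and a soft preference for regular shapes. Storvik [17] combined the two in a simple way. The contour may be any simple closed curve along the pixel sides, and its energy is $\alpha L^2/A$. This ratio is the only shape energy in both of his experiments, and it has remained in use in segmentation (Dolz et al. [8]). Other priors on polygons were developed by Pievatolo and Green [16].

The ratio is unchanged when a shape is enlarged, which suggests that one weight should serve at all resolutions. The number of available contours, however, grows exponentially with their length. It is therefore natural to ask how much of the reconstruction is due to simple connectivity alone, and what regularity the ratio really imposes.

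The asymptotic theory of boundary estimation mainly treats smooth or otherwise restricted boundaries (Korostelev and Tsybakov [14], Li and Ghosal [15]). Such classes exclude the long, branching contours that matter here. Chitra et al. [5] related the bias of maximum likelihood estimates of an anomalous set to the number of candidate sets, and gave empirical evidence of bias for connected sets. We know of no earlier consistency analysis of Storvik's model.

In this paper both questions are answered for two known Gaussian classes with a common covariance and a macroscopic true object of perimeter $O(N)$. The answers involve one constant, a critical line tension $\lambda_c$ determined by the contrast and the temperature. For fixed $\alpha$, the reconstruction is consistent exactly when $\lambda_c\le0$, so the ratio has no influence on the threshold. When $\lambda_c>0$ and $1\ll\alpha\ll N$, the contour acquires spurious length until
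$$L\sim\frac{\lambda_c}{2\alpha}A .$$
Its length is then governed by the area of the object, and to first order the true perimeter plays no part.

Section 2 gives the model and the related work in probability. The results are stated in Section 3, and their consequences for contour detection are drawn in Section 4. Section 5 is a summary with open problems. All proofs are in the appendix.

## 2 Background

Pixels are unit squares indexed by $\mathbb Z^2$, and are adjacent when they share a side. A *region* is a finite, non-empty, connected set of pixels with connected complement. Equivalently, its contour is one simple closed curve. For a finite set $x$, let $A(x)=|x|$ and let $L(x)$ be the number of sides separating $x$ from its complement. Note that $L\le4A$.

Let $\Omega_N$ be the set of regions in the image $\Lambda_N=\{1,\dots,N\}^2$. For $\alpha\ge0$ the prior is

$$(1)\quad \pi(x)\propto e^{-\alpha L(x)^2/A(x)},\qquad x\in\Omega_N .$$

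The following assumptions are in force throughout.

1. The true object $S=S_N\in\Omega_N$ is non-random, with $|S|/N^2\to a\in(0,1)$ and $L(S)=O(N)$. Its distance from the edge of the image is at least a fixed multiple of $N$.
2. The observations $z_j$ are independent, with distribution $f_1=N(\mu_1,\Sigma)$ on $S$ and $f_2=N(\mu_2,\Sigma)$ elsewhere. The parameters are known and do not depend on $N$.

The *contrast* $\delta>0$ is defined by $\delta^2=(\mu_1-\mu_2)'\Sigma^{-1}(\mu_1-\mu_2)$. Put $\beta=\delta^2/2$. Then $\log(f_1/f_2)(z_j)=\delta g_j\pm\beta$, with the plus sign on $S$, where the $g_j$ are independent standard normal variables.

Misclassifying pixel $j$ changes the log likelihood by $w_j=-\delta g_j-\beta$ on $S$ and by $w_j=\delta g_j-\beta$ elsewhere. The $w_j$ are independent $N(-\beta,\delta^2)$ variables, and we extend both families to all of $\mathbb Z^2$. Write $G(x)$ and $W(x)$ for the sums of $g_j$ and $w_j$ over $x$. Up to a constant, the log posterior is

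$$(2)\quad H(x)=W(x\triangle S)-\alpha L(x)^2/A(x).$$

For a fixed temperature $T\in(0,1]$, let $X$ be drawn from $\Omega_N$ with probability proportional to $e^{H(x)/T}$. For $T=0$, let $X$ maximize $H$. Thus $T=1$ gives a posterior sample and $T=0$ gives the maximum a posteriori (MAP) estimate. These are the targets of the two algorithms in [17]. Probabilities refer to the data and the draw together, and "whp" means with probability tending to one.

Related models without a hidden object have been studied in probability. For connected sets of maximal random weight, Dembo et al. [6] established a phase transition. Hammond [12] proved that in the supercritical phase the optimal set pervades the box. His results do not decide whether its density has a non-random limit, or whether the density vanishes at the critical point. Duminil-Copin et al. [9] proved that supercritical self-avoiding walks are space-filling, and asked for a limiting density. Theorem 3 settles the analogous questions about the density of pixels for regions in Gaussian noise.

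Cerf and Gorny [4] and Forien [10] constructed spin models that approach their own critical points, by making the temperature a function of the configuration. Theorem 2 shows that (1) already contains a feedback of this kind.

## 3 The contour at high resolution

The marginal prior cost of one unit of length is
$$\theta(x)=2\alpha L(x)/A(x).$$
We call it the *tension* of $x$. It will be compared with the gain per unit length that a contour can extract from pure noise.

### 3.1 The critical tension

For a score $K$ on a family $\mathcal X$, define the soft maximum
$$\mathrm M_{\mathcal X}K=T\log\sum_{x\in\mathcal X}e^{K(x)/T},$$
read as the supremum when $T=0$. Let $\mathcal P_n$ be the set of regions of length $n$ that contain the origin, and put

$$(3)\quad \lambda_c=\lambda_c(\delta,T)=\lim_{n\to\infty,\ n\text{ even}}\frac1n\,E\,\mathrm M_{\mathcal P_n}W .$$

**Theorem 1** *For $\delta>0$ and $T\in[0,1]$, the limit (3) exists and is finite. There is a number $\delta_c(T)$ such that $\lambda_c>0$ if and only if $\delta<\delta_c(T)$, and $\lambda_c<0$ whenever $\delta>\delta_c(T)$. For $0<T\le1$,*

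$$(4)\quad 1.12<\delta_c(0)<\delta_c(T)<3.51 .$$

The middle inequality is the delicate one. A tightly packed contour may be impossible to reroute locally with its connections preserved, so that raising the temperature need not give it any entropy. We show that such contours are too few to be optimal.

### 3.2 Weights that depend on the resolution

**Theorem 2** *Fix $\delta>0$ and $T\in[0,1]$, and let $\alpha=\alpha_N\ge0$.*

1. *If $\alpha\to\infty$, then $|X\triangle S|=O_P(N+\alpha+N^2/\alpha)$.*
2. *If $\delta>\delta_c(T)$ and $\alpha=O(N)$, then $L(X)+|X\triangle S|=O_P(N)$.*
3. *If $\delta<\delta_c(T)$, $\alpha\to\infty$ and $\alpha/N\to0$, then*

$$(5)\quad \frac{2\alpha L(X)}{A(X)}\to\lambda_c(\delta,T)\quad\text{in probability}.$$

*In this case there are constants $c,C>0$ such that whp $cN^2/\alpha\le|X\triangle S|\le CN^2/\alpha$.*

The mechanism behind (5) is as follows. The true contour has tension $O(\alpha/N)$, which tends to zero. As long as the tension is below $\lambda_c$, it pays to grow thin branches into the noise. These raise $L/A$, and the growth stops at the critical point. The limit does not depend on the object or on the rate at which $\alpha$ grows.

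### 3.3 Fixed weight

**Theorem 3** *Fix $\delta>0$, $T\in[0,1]$ and $\alpha\ge0$. There are constants $\theta,\rho_0,\rho_1$, depending only on $(\delta,T,\alpha,a)$, such that $\theta(X)\to\theta$ in probability and*

$$(6)\quad |X\cap V|=\rho_1|V\cap S|+\rho_0|V\setminus S|+o_P(N^2)$$

*for all non-random sets $V=V_N\subset\Lambda_N$ with $L(V)=O(N)$. Moreover:*

1. *If $\delta\ge\delta_c(T)$, then $\theta=0$, $\rho_0=0$ and $\rho_1=1$. Hence $|X\triangle S|=o_P(N^2)$.*
2. *If $\delta<\delta_c(T)$, then $0<\rho_0<1$ and $1-\rho_1\le\rho_0$. Whp $L(X)\ge cN^2$ for some $c>0$. For every $\varepsilon>0$, whp the contour of $X$ meets every square of side $\varepsilon N$ contained in $\Lambda_N\setminus S$.*

The absence of $\alpha$ from the threshold has a simple explanation. Spurious contour of length $\varepsilon N^2$ can gain order $\varepsilon N^2$ from the noise, while its prior cost is only of order $\alpha\varepsilon^2N^2$.

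The constants in (6) are derivatives of a free energy. To show that these derivatives exist, we adapt the rounding argument of Aizenman and Wehr [2] to the non-local constraint that there be exactly one contour.

## 4 Applications

Consider first the value of the topological constraint. Classifying each pixel separately by its likelihood ratio has error rate $\Pr[N(0,1)>\delta/2]$, about four percent at $\delta=3.51$. At this contrast the error rate of $X$ tends to zero, even for $\alpha=0$. Simple connectivity alone removes the errors.

One reason given in [17] for sampling is to obtain uncertainty measures for quantities such as volumes. Let $T=1$, $\delta<\delta_c(1)$ and $a<1/2$, with $\alpha$ fixed. By Theorem 3, the posterior distribution of $A/N^2$ concentrates at
$$a\rho_1+(1-a)\rho_0\ \ge\ a+(1-2a)\rho_0\ >\ a .$$
Equal-tailed credible intervals of any fixed level therefore cover the true area with probability tending to zero, although the likelihood is correctly specified.

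By (4), the interval $\delta_c(0)\le\delta<\delta_c(1)$ is not empty. For these contrasts and fixed $\alpha$, the MAP estimate is consistent while posterior samples fill the background. Annealing and sampling then give macroscopically different answers from the same model and the same image.

Finally, Theorem 2 gives a rule for the weight. Taking $\alpha$ proportional to $N$ yields $O_P(N)$ misclassified pixels at every contrast. Below the critical contrast, no weight with $1\ll\alpha\ll N$ achieves this. The weight should thus be scaled with the resolution, even though the energy is scale invariant.

## 5 Summary and discussion

For the Gaussian model of Section 2, we have separated the roles of the two ingredients in the prior. With a fixed weight, topology alone decides consistency, through a threshold that is strictly higher for sampling than for maximization. With a slowly growing weight and low contrast, the ratio $L^2/A$ drives the contour to its critical tension.

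Several questions remain. The bounds in (4) are crude. We have not proved convergence in Hausdorff distance above the threshold, nor a rate for fixed $\alpha$ at the threshold. Estimated parameters, unequal covariances, mixture densities and gradient terms are not covered, so the theorems do not apply directly to the two experiments in [17]. The results concern the target distributions, and give no bound on the time an algorithm needs to reach them.

## A Proof of Theorems

### A.1 Preliminaries

Constants $c,C>0$ may change from line to line. They do not depend on $N$, and are uniform over bounded ranges of the parameter $b$ used below. We write $\mathrm M$ for $\mathrm M_{\Omega_N}$.

The soft maximum is monotone and convex in the score, non-decreasing in $T$, and additive over independent choices. Over a union of $k$ families, it exceeds the largest of their soft maxima by at most $\log k$.

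Let $X$ be drawn according to a score $K$, and let $\langle\cdot\rangle$ denote the mean given the data. For any function $\Phi$, Jensen's and Markov's inequalities give

$$(7)\quad \langle\Phi\rangle\le\mathrm M[K+\Phi]-\mathrm MK,\qquad \Phi(X)\le\mathrm M[K+\Phi]-\mathrm MK+O_P(1).$$

Suppose the random part of $K(x)$ is $\sum_{j\in x}\pm\delta g_j$, and $|x|\le k$ on $\mathcal X$. Then $\mathrm M_{\mathcal X}K$ is a $\delta\sqrt k$-Lipschitz function of $g$. By Gaussian concentration [3],

$$(8)\quad \Pr\big[\,|\mathrm M_{\mathcal X}K-E\,\mathrm M_{\mathcal X}K|>u\,\big]\le2e^{-u^2/(2\delta^2k)} .$$

Since $Ee^{w_j/2}=e^{-\delta^2/8}$ and $T\le2$, we also have

$$(9)\quad E\,\mathrm M_{\mathcal X}W\le2\log\sum_{D\in\mathcal X}e^{-\delta^2|D|/8}.$$

Call the pixels of a set black and the others white. If no $2\times2$ block is a checkerboard, the contour is a disjoint union of simple closed curves. We use the standard operation of *joining*: when two opposite sides of a pixel lie on different curves, switching its colour merges these curves into one and leaves the total length unchanged.

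A *type* $\tau$ is the class of all regions with a given length $n$, area $k$, bounding rectangle, and lowest pixels in the first and last columns of that rectangle. These two pixels are called marked. A type has at most $3^n$ members. Put
$$\lambda_\tau=\frac{E\,\mathrm M_\tau W-\beta}{n},\qquad \lambda_*=\sup_\tau\lambda_\tau .$$
By (9), $\lambda_*$ is finite. The use of concatenation and concentration below follows the theory of greedy lattice animals (Gandolfi and Kesten [11]).

Place the rectangle of $\tau$ and its successive mirror images side by side, one column apart, so that marked pixels face each other. Choose a member of the type, called a *bead*, in each rectangle. Join consecutive beads through the pixel between the facing marks. The resulting *chain* of $r$ beads is a region of length $rn$.

To make a *comb*, take the full image column two steps to the right of the last column of $S$, and join it to $S$. Join chains to its right side, with an empty row between successive chains. Each bead then has one joining pixel. For $r\le c_\tau N^2$ beads this gives a family $\mathcal C_r\subset\Omega_N$ of supersets of $S$. By independence,

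$$(10)\quad L(x)=rn+O(N)\ \text{ on }\mathcal C_r,\qquad \mathrm M_{\mathcal C_r}W(x\triangle S)=rn\lambda_\tau+O_P(N).$$

### A.2 The critical tension

**Lemma 1** *Let $\lambda>\lambda_*$. There is $\eta>0$ such that the soft maximum $Y_v$ of $W(D)-\lambda L(D)+\eta|D|$, over the empty set and all regions containing the pixel $v$, has an exponential tail.*

**Proof:** For a type with length $n$ and area $k$, the definition of $\lambda_*$ and (9) give
$$E\,\mathrm M_\tau W-\lambda n\le\min\{\beta-(\lambda-\lambda_*)n,\ (2\log3-\lambda)n-\delta^2k/4\}.$$
A suitable convex combination of the two bounds is at most $\beta-3\eta k$, with $\eta>0$ independent of $\tau$. By (8), for $u\ge0$,
$$\Pr[\mathrm M_\tau W-\lambda n+2\eta k>\beta+u]\le2e^{-c(k+u)}.$$
At most $Ck^7$ types of area $k$ have $v$ in their rectangle. So, outside an event of probability $Ce^{-cu}$, none of these events occurs, and
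$$0\le Y_v\le\log\Big(1+\sum_kCk^7e^{\beta+u-\eta k}\Big)\le u+C .\qquad■$$

**Proof of Theorem 1:** Lemma 1 gives $E\,\mathrm M_{\mathcal P_n}W\le\lambda n+C$ for every $\lambda>\lambda_*$. Conversely, chains of a fixed type $\tau$, extended by a straight tail of bounded length, realize every large even length. They show that the lower limit in (3) is at least $\lambda_\tau$. Hence $\lambda_c$ exists and equals $\lambda_*$.

The quantity $\delta^{-1}\mathrm M_{\mathcal P_n}W$ has the law of the soft maximum of $G(D)-\delta|D|/2$ at temperature $T/\delta$. Since $|D|\ge n/4$, the ratio $\lambda_c/\delta$ is strictly decreasing in $\delta$. As a supremum of continuous functions, $\lambda_c$ is lower semicontinuous in $\delta$.

Grow a path from the origin, always stepping up or right to the pixel with the larger weight. Each step adds 2 to the length and has mean weight $\delta/\sqrt\pi-\delta^2/2$. So $\lambda_c>0$ for $\delta<2/\sqrt\pi$.

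Klarner and Rivest [13] proved that there are $O(4.65^k)$ connected sets of $k$ pixels up to translation. By (9), $\lambda_c<0$ when $\delta^2>8\log4.65$. These facts prove everything except the middle inequality in (4).

For that inequality, fix $\delta=\delta_c(0)$. At zero temperature $\lambda_c/\delta$ is a finite supremum of affine functions of $\delta$, hence continuous. Thus $\lambda_c(\delta,0)=0$. Let $D_n$ maximize $W$ on $\mathcal P_n$. Its mean weight is $o(n)$, and by Lemma 1 so is the mean of the positive part of its weight. Therefore $W(D_n)=o_P(n)$.

If a non-random family $\mathcal R_n\subset\mathcal P_n$ has at most $e^{\delta^2n/64}$ members, then
$$E\sum_{D\in\mathcal R_n}e^{W(D)/2}\le e^{-\delta^2n/64}.$$
Its maximal weight is then at most $-cn$ whp, so whp $D_n\notin\mathcal R_n$.

Partition the pixel corners into $m\times m$ blocks, and let $n>m^2$. For each $D\in\mathcal P_n$, fix one of the $m$ diagonal shifts of the partition for which at most $n/m$ contour sides cross between blocks. Such a shift exists by averaging. Within a visited block the contour is a system of vertex-disjoint paths. Call the block *flexible* if another such system in the block connects the same pairs of endpoints.

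A contour is determined by the shift, the ordered list of its crossing sides, the set of flexible blocks and their contents. Each crossing side leaves at most $4m$ choices for the next. Hence at most
$$Cn^4(8m)^{n/m}4^{m^2\varepsilon n}$$
members of $\mathcal P_n$ have fewer than $\varepsilon n$ flexible blocks. Choose $m$ large and then $\varepsilon$ small, so that this is eventually below $e^{\delta^2n/64}$. Whp $D_n$ then has at least $\varepsilon n$ flexible blocks.

Rerouting in a block changes only pixels with all four corners in that block. Let the *cost* of the block be the sum of $|w_j|$ over these pixels. The blocks visited by a contour contain at most $mn$ pixels, and $|\mathcal P_n|\le n^23^n$. By Chernoff's bound, whp the total cost of the visited blocks is at most $Cn$, simultaneously for all members of $\mathcal P_n$.

So $D_n$ has at least $\varepsilon n/2-1$ flexible blocks that do not contain the origin and cost at most $u=2C/\varepsilon$ each. Rerouting in any subset of them gives distinct regions, all containing the origin and of length at most $mn$. At temperature $T>0$, the soft maximum of $W$ over these regions is at least
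$$W(D_n)+(\varepsilon n/2-1)\,T\log(1+e^{-u/T}),$$
which whp exceeds $cn$. If $\lambda_c(\delta,T)\le0$, we could take $\lambda=c/(2m)$ in Lemma 1 and obtain $Y_0\ge cn/2$ whp. This is impossible, since $Y_0$ is finite. Hence $\delta<\delta_c(T)$. ■

### A.3 Self-tuning

**Lemma 2** *For every $\lambda>\lambda_c$ there is $\eta>0$ such that*
$$\mathrm M\big[W(x\triangle S)-\lambda L(x)+\eta|x\triangle S|\big]\le O_P(N).$$

**Proof:** Start with $\eta$ from Lemma 1. Fix a row $i_0$ that meets $S$ and has at most half of $S$ strictly on either side. Consider the regions $x$ that meet a given row $i$, and let $P$ be the union of the image rows $i$ and $i_0$.

The sets $x\setminus(S\cup P)$ and $S\setminus(x\cup P)$ have connected complements, because $P$ links $x$ and $S$ to the outside of the image. Their components are therefore regions.

Let $J$ consist of the pixels that are adjacent to $P$ or have a side on the contour of $S$. Then $|J|=O(N)$. Since $x$ and its complement are connected, each component $D$ contains a pixel of $J$. Assign $D$ to one such pixel. The assignments and the set $x\cap P$ determine $x$.

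A side that is neither on the contour of $S$ nor on a pixel of $P$ contributes equally to $L(x)$ and to $\sum_DL(D)$. These two lengths thus differ by $O(N)$. The soft maximum over regions meeting row $i$ is consequently at most
$$\sum_{v\in J}Y_v+\sum_{j\in P}|w_j|+CN .$$
For $i=i_0$ this has mean $O(N)$. By the exponential tails, its maximum over $i$ is $O_P(N\log N)$. A region that misses row $i_0$ has $|x\triangle S|\ge|S|/2$. After $\eta$ is halved, the soft maximum over all such regions is therefore negative whp. ■

For $\alpha>0$ and real $t$, completing the square gives

$$(11)\quad H=K_t-R_t,$$

where
$$K_t(x)=W(x\triangle S)-tL(x)+\frac{t^2}{4\alpha}A(x),\qquad R_t(x)=\frac{A(x)}{4\alpha}(\theta(x)-t)^2 .$$

**Proof of Theorem 2:** We always have $\mathrm MH\ge H(S)\ge-C\alpha$. For part 2, take $\lambda\in(\lambda_c,0)$ in Lemma 2 and apply (7) with $\Phi=|\lambda|L(x)+\eta|x\triangle S|$.

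Now let $\alpha\to\infty$ and $\lambda>\lambda_c$. Eventually $\lambda^2/(4\alpha)\le\eta/2$. Using $A(x)\le|S|+|x\triangle S|$, we obtain from (7), (11) and Lemma 2 that

$$(12)\quad R_\lambda(X)+\frac\eta2|X\triangle S|\le\frac{\lambda^2|S|}{4\alpha}-\mathrm MH+O_P(N).$$

This proves part 1.

For part 3, take a type with $\lambda_\tau>0$ and combs with $r=\lfloor\lambda_\tau|S|/(2\alpha n)\rfloor$ beads. Then $N\ll r\ll N^2$, and (10) gives
$$\mathrm MH\ge rn\lambda_\tau-\frac{\alpha(rn+O(N))^2}{|S|}+O_P(N)=(\lambda_\tau^2+o_P(1))\frac{|S|}{4\alpha}.$$
Since $\lambda_\tau$ can be arbitrarily close to $\lambda_c$, the right side of (12) is at most $(\lambda^2-\lambda_c^2+o_P(1))|S|/(4\alpha)$.

It follows that whp $|X\triangle S|\le CN^2/\alpha$. Hence $A(X)/|S|\to1$ in probability, and
$$(\theta(X)-\lambda)^2\le\lambda^2-\lambda_c^2+o_P(1).$$
Letting $\lambda\downarrow\lambda_c$ proves (5). The lower bound on the error follows from (5) and $L(X)\le L(S)+4|X\triangle S|$. ■

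### A.4 The free energy

A *patch* in a rectangle $Q$ is a set $y\subset Q$ with two properties: $Q$ contains no checkerboard block, and every component of $y$ and of $Q\setminus y$ reaches the outermost layer of $Q$. Complements in $Q$ and restrictions to subrectangles are again patches. If $x$ is a region not contained in $Q$, then $x\cap Q$ is a patch.

**Lemma 3**

1. *Every patch $y$ in $Q$ is the restriction of a region $\hat y$ that lies in $Q$ enlarged by one layer, and contains the four corners of the enlarged rectangle.*
2. *Given patches in a rectangular array of congruent rectangles separated by corridors of width 3, some region restricts to all of them. It extends at most one layer beyond the array.*
3. *Let $x$ be a region, and let $Q$ have sides at least 10. Suppose that $Q$ contains both colours and that its four corners have the same colour. Let $Q^-$ be $Q$ with four layers removed. For every patch $y$ in $Q^-$, some region agrees with $x$ outside $Q$ and with $y$ on $Q^-$.*

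**Proof:** For part 1, colour the added layer black. The black set is connected and has no checkerboard. Its contour consists of an outer curve and one curve around each component of $Q\setminus y$. Join each of these to the outer curve through an adjacent pixel of the added layer. No corner is used.

For part 2, construct the regions $\hat y$. Join them along a spanning tree of the array, through pixels between facing corners.

For part 3, suppose that the corners are black. The other case follows by exchanging colours, since we use only that both colour classes are connected. Colour the outermost layer of $Q$ black and the rest of $Q$ white. The corners are unchanged, so no checkerboard appears. The black set is connected, and hence each white component is bounded by one curve.

Each white component outside $Q$ is adjacent to a pixel of $Q$ that was originally white. That pixel is not a corner. Switch one such pixel for each component, joining its curve to the inner curve of the layer. One curve remains. No two switched pixels are adjacent, since their outer neighbours lie in different components.

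Now insert $\hat y$. It is surrounded by a white moat of width 2. Use coordinates in which the lower left corner of $Q$ is $(0,0)$, so that $(3,3)\in\hat y$. If $(0,3)$ is black, colour $(1,3)$ and $(2,3)$ black. Otherwise $(0,2)$ is black, and we colour $(1,2)$, $(2,2)$ and $(3,2)$ black. This bridge connects the black set. The rest of the moat is connected, and the bridge is adjacent to no white pixel outside the moat. So the white set is connected too. ■

Let $\ell(y)$ count the adjacent pairs in $Q$ with different colours. Define $F_Q(\lambda,b)$ as the soft maximum of $\delta G(y)+b|y|-\lambda\ell(y)$ over all patches in $Q$. It is non-negative, because the empty set is a patch. Constants below are also uniform over bounded ranges of $\lambda$.

**Lemma 4** *There is a convex function $\psi(\lambda,b)$ with the following properties.*

1. *If both sides of $Q$ lie between $m$ and $7m$, then $E\big|F_Q(\lambda,b)-|Q|\psi(\lambda,b)\big|\le Cm$.*
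2. *Let $V_1,\dots,V_p$ partition $\Lambda_N$, with $p$ fixed and $L(V_i)=O(N)$. For fixed $\lambda,b_1,\dots,b_p$,*
$$\mathrm M\Big[\delta G(x)+\sum_ib_i|x\cap V_i|-\lambda L(x)\Big]=\sum_i|V_i|\,\psi(\lambda,b_i)+o_P(N^2).$$
3. *As a function of $b$, $\psi$ is non-decreasing and 1-Lipschitz, and tends to zero at $-\infty$. Also $\psi(\lambda,b)=b+\psi(\lambda,-b)$.*

**Proof:** Fix $Q$ and fill the image with translates of it, called tiles, arranged as in Lemma 3(2). For large $N$, the set $J$ of remaining pixels has size at most $CN^2/m$.

The regions contained in a single tile have soft maximum $O_P(\log N)$ and can be ignored. Restriction maps the other regions onto all tuples of patches, by Lemma 3(2). This map is at most $2^{|J|}$-to-one, and changes the score by at most $\sum_{j\in J}(C+\delta|g_j|)$.

All but $O(N)$ tiles lie within a single $V_i$. By the law of large numbers, the soft maximum in part 2 is whp within $CN^2/m$ of
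$$\sum_i|V_i|\,EF_Q(\lambda,b_i)/|Q| .$$
Take $p=1$ and compare two rectangles. This shows that $EF_Q/|Q|$ converges as $m\to\infty$, with error at most $C/m$. Call the limit $\psi$. Part 2 follows, and so does part 1 by (8).

Convexity, monotonicity and the Lipschitz bound are inherited from $F_Q$. The symmetry follows by complementing patches and changing the sign of $g$. Finally, $\ell(y)\le4|y|$ gives $0\le\psi\le E\log(1+e^{\delta g_0+b+4|\lambda|})$. ■

By parts 2 and 3, $\mathrm M[W(x\triangle S)-\lambda L(x)]=N^2\psi(\lambda,-\beta)+o_P(N^2)$. Lemma 2 makes the coefficient zero for $\lambda>\lambda_c$, and (10) makes it positive for $\lambda<\lambda_c$. By continuity,

$$(13)\quad \psi(\lambda,-\beta)>0\iff\lambda<\lambda_c .$$

The next proof compares a Gaussian fluctuation in a box with the cost of modifying its boundary. This idea is due to Aizenman and Wehr [2]; see also Aizenman and Peled [1]. We need one further result.

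**Theorem 4 (Ding and Wirth [7, Theorem 1.6])** *The expected maximum of $G(D)/L(D)$, over connected sets $D\subset[-N,N]^2$ containing the origin, is at least $c(\log N)^{3/4}$ for $N\ge3$.*

**Lemma 5** *For every $\lambda$, the function $b\mapsto\psi(\lambda,b)$ is differentiable.*

**Proof:** We suppress $\lambda$ in $\psi$ and $F_Q$.

*Step 1: $\psi(0)>0$.* If some type satisfies $E\max_\tau\delta G>\lambda n$, then combs with $\lfloor c_\tau N^2\rfloor$ beads prove the claim. Suppose that no type does. There are polynomially many types in $\Lambda_N$, and each has $k\le n^2$. By (8) and symmetry,
$$E\max_{D\in\Omega_N}|G(D)|/L(D)=O(\sqrt{\log N}).$$
A connected set is a region with some disjoint regions removed, and its length is the sum of all their lengths. The same bound therefore holds for connected sets, contradicting Theorem 4.

Now suppose that the one-sided derivatives at $b_0$ satisfy $\rho_-<\rho_+$. If they were 0 and 1, Lemma 4(3) would force $\psi(b)=\max(b,0)$, contrary to Step 1. After replacing $b_0$ by $-b_0$ if necessary, we may thus assume $0<\rho_+<1$.

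*Step 2: most squares have density close to $\rho_+$.* Put $b_1=b_0+m^{-2}$. In this proof, $X$ is drawn from $\Omega_N$ according to the score
$$K(x)=\delta G(x)+b_1|x|-\lambda L(x).$$
Let $N\to\infty$ through multiples of $21m$, with $m$ fixed. Lemma 4(2) and (7), with $\Phi=-m^{-2}|x|$, give $\langle|X|\rangle\ge\rho_+N^2-o_P(N^2)$.

Partition the image into $m\times m$ squares $B$. Put $t=m^{-1/2}$ and
$$\Phi(x)=t\sum_B(|x\cap B|-\rho_+m^2)^+ .$$
Restricting regions to the squares gives
$$\mathrm M[K+\Phi]\le\sum_B\Big(\max\{F_B(b_1),\,F_B(b_1+t)-t\rho_+m^2\}+Cm\Big)+O_P(\log N).$$
By Lemma 4(1) and convexity, each summand has mean at most $m^2(\psi(b_0+t)-t\rho_+)+Cm$. Hence (7) yields
$$\frac{\langle\Phi\rangle}{tN^2}\le\frac{\psi(b_0+t)-\psi(b_0)}t-\rho_++\frac C{tm}+o_P(1).$$
The non-random part of this bound tends to zero as $m\to\infty$. Combine it with the lower bound on $\langle|X|\rangle$. For sufficiently large $N=N(m)$, the average over $B$ of $E\big||X\cap B|/m^2-\rho_+\big|$ then tends to zero.

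We can therefore choose a non-random $3\times7$ array $\Gamma$ of squares in which all 21 densities tend to $\rho_+$ in probability. Limits now refer to $m\to\infty$.

Mark the lower left pixel of each square in $\Gamma$. Every column of three marks contains two of the same colour, and there are six choices of positions and colour for this pair. Two of the seven columns must agree. So among the 63 rectangles $Q$ with marks as corners, at least one has four corners of the same colour.

Let $\mathcal E_Q$ consist of the regions $x\in\Omega_N$ that have this property for $Q$, are not contained in $Q$, and satisfy $\big||x\cap Q|/|Q|-\rho_+\big|\le\varepsilon_m$. If $\varepsilon_m\to0$ slowly enough, then whp $X\in\bigcup_Q\mathcal E_Q$. Consequently, whp some $Q$ satisfies

$$(14)\quad \mathrm M_{\mathcal E_Q}K\ge\mathrm MK-\log126 .$$

*Step 3: a lower bound on increments.* Fix $q>0$ and put $s=q/m$. Let $M_{\rm out}$ be the soft maximum over the distinct restrictions $x\setminus Q$, $x\in\mathcal E_Q$, counting only pixels and adjacent pairs outside $Q$. Restriction gives
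$$\mathrm M_{\mathcal E_Q}K\le M_{\rm out}+F_Q(b_1+s)-s(\rho_+-\varepsilon_m)|Q|+Cm .$$
Whp the sum of $|g_j|$ over $Q\setminus Q^-$ is at most $Cm$ for all 63 rectangles. Lemma 3(3) then gives
$$\mathrm MK\ge M_{\rm out}+F_{Q^-}(b_1)-Cm\ge M_{\rm out}+F_Q(b_1)-C'm .$$
Replacing $b_1$ by $b_0$ changes $F_Q$ by $O(1)$. By (14), whp some $Q$ therefore satisfies

$$(15)\quad F_Q(b_0+s)-F_Q(b_0)\ge\rho_+s|Q|-C_1m,$$

where $C_1$ does not depend on $q$.

*Step 4: shifting the noise.* The event in (15) depends only on $g$ in $\Gamma$. Subtracting $s/\delta$ from all these variables gives a law whose likelihood ratio has second moment $e^{21q^2/\delta^2}$. By the Cauchy–Schwarz inequality, the event still holds whp after this shift. Thus whp some $Q$ satisfies

$$(16)\quad \Delta_Q:=F_Q(b_0)-F_Q(b_0-s)-\rho_-s|Q|\ \ge\ \big((\rho_+-\rho_-)q-C_1\big)m .$$

On the other hand, Lemma 4(1) and convexity give $E\Delta_Q\le C_2m$, with $C_2$ independent of $q$. For $t=m^{-1/2}\ge s$, convexity also gives
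$$\Delta_Q\ge s\Big(\frac{F_Q(b_0)-F_Q(b_0-t)}t-\rho_-|Q|\Big).$$
By Lemma 4(1), the right side has mean absolute value $o(m)$. Hence $\sum_QE\Delta_Q^+\le63C_2m+o(m)$. For large $q$ this contradicts (16). ■

### A.5 Fixed weight

**Proof of Theorem 3:** First let $\alpha>0$, and write $h(t)=t^2/(4\alpha)$. By Lemma 4, $\mathrm MK_t=N^2\Psi(t)+o_P(N^2)$, where
$$\Psi(t)=a\,\psi(t,h(t)+\beta)+(1-a)\,\psi(t,h(t)-\beta)-a\beta .$$
This function is continuous and at least $ah(t)$, so it has a minimizer $\theta$. We claim that

$$(17)\quad \mathrm MH=\mathrm MK_\theta+o_P(N^2).$$

The upper bound follows from (11). For the lower bound, define $\Psi_m$ by replacing $\psi$ with $EF_Q/m^2$, where $Q$ is an $m\times m$ square. This function is differentiable. When $T=0$, that is because the maximizing patch is almost surely unique at each parameter value. Also $\Psi_m(t)\ge ah(t)$ and $\Psi_m(0)\le C$. Its minimizers $t_m$ are therefore bounded in $m$.

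Tile the image as in Lemma 4. In each tile, independently draw a patch according to the local version of $K_{t_m}$. The equation $\Psi_m'(t_m)=0$ and the law of large numbers give
$$\sum\ell(y)-\frac{t_m}{2\alpha}\sum|y|=o_P(N^2).$$
So whp the tuples for which this difference has absolute value at most $N^2/m$ carry at least half of the total weight.

Turn these tuples into regions by Lemma 3(2). The regions satisfy $|L-t_mA/(2\alpha)|\le CN^2/m$. Since $\theta(x)\le8\alpha$, they also satisfy
$$R_{t_m}(x)=\tfrac12\,|\theta(x)-t_m|\,\Big|L(x)-\frac{t_mA(x)}{2\alpha}\Big|\le CN^2/m .$$
With the corridor estimate from Lemma 4, we get $\mathrm MH\ge N^2(\Psi(t_m)-C/m)-o_P(N^2)$. As $\Psi(t_m)\ge\Psi(\theta)$ and $m$ is arbitrary, (17) follows.

Put $h=h(\theta)$. If $\alpha=0$, put $\theta=h=0$ and $K_\theta=H$, so that (17) is trivial. Let $\rho(b)=\partial_b\psi(\theta,b)$, which exists by Lemma 5. It is non-decreasing and satisfies $\rho(b)+\rho(-b)=1$. Define
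$$\rho_1=\rho(h+\beta),\qquad\rho_0=\rho(h-\beta).$$

Apply (7) with $\Phi=\pm s|x\cap V|$. By (17) and $H\le K_\theta$,
$$\pm s|X\cap V|\le\mathrm M\big[K_\theta\pm s|x\cap V|\big]-\mathrm MK_\theta+o_P(N^2).$$
Evaluate the right side by Lemma 4(2), divide by $s$, and let $s\downarrow0$. This proves (6).

Since $\rho_1\ge1/2$, whp $A(X)\ge cN^2$. For $\alpha>0$, (7) and (17) give $R_\theta(X)=o_P(N^2)$. Hence $\theta(X)\to\theta$ in probability.

Suppose that $\delta\ge\delta_c(T)$. Then $\psi(0,-\beta)=0$ by (13). For $\alpha>0$ this says that $\Psi(0)=0$, which forces $\theta=0$. The non-negative differentiable function $\psi(0,\cdot)$ vanishes at $-\beta$, so $\rho_0=0$ and $\rho_1=1$. This proves part 1.

Suppose finally that $\delta<\delta_c(T)$. Symmetry and monotonicity give $1-\rho_1=\rho(-h-\beta)\le\rho_0$.

If $\rho_0$ were 0 or 1, then $\rho_1=1$. By (6), $X$ would differ in $o_P(N^2)$ pixels from $S$ or from $\Lambda_N$. Then $L(X)=o_P(N^2)$, so $\theta=h=0$ and $\rho(-\beta)=1-\rho_1=0$. By Lemma 4(3), this implies $\psi(0,-\beta)=0$, contradicting (13). Therefore $0<\rho_0<1$.

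Take $\lambda>\lambda_c>0$ in Lemma 2, and apply (7) with $\Phi=\eta|x\triangle S|-\lambda L(x)$. This gives $\eta|X\triangle S|\le\lambda L(X)+O_P(N)$, so whp $L(X)\ge cN^2$.

Lastly, apply (6) to the finitely many squares of a grid with mesh $\lfloor\varepsilon N/3\rfloor$. Whp each grid square in the background contains both colours, and so meets the contour. Every background square of side $\varepsilon N$ contains such a grid square. ■

## References

[1] M. Aizenman and R. Peled. A power-law upper bound on the correlations in the 2D random field Ising model. *Comm. Math. Phys.*, 372:865–892, 2019.

[2] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 130:489–528, 1990.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] R. Cerf and M. Gorny. A Curie–Weiss model of self-organized criticality. *Ann. Probab.*, 44:444–478, 2016.

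[5] U. Chitra, K. Ding, J. C. H. Lee, and B. J. Raphael. Quantifying and reducing bias in maximum likelihood estimation of structured anomalies. arXiv:2007.07878, 2020.

[6] A. Dembo, A. Gandolfi, and H. Kesten. Greedy lattice animals: negative values and unconstrained maxima. *Ann. Probab.*, 29:205–241, 2001.

[7] J. Ding and M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. arXiv:2011.08768, version of July 2022.

[8] J. Dolz, I. Ben Ayed, and C. Desrosiers. Unbiased shape compactness for segmentation. In *Proc. MICCAI*, 2017.

[9] H. Duminil-Copin, G. Kozma, and A. Yadin. Supercritical self-avoiding walks are space-filling. *Ann. Inst. H. Poincaré Probab. Statist.*, 50:315–326, 2014.

[10] N. Forien. A planar Ising model of self-organized criticality. arXiv:2002.08337, 2020.

[11] A. Gandolfi and H. Kesten. Greedy lattice animals II: linear growth. *Ann. Appl. Probab.*, 4:76–107, 1994.

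[12] A. Hammond. Greedy lattice animals: geometry and criticality. *Ann. Probab.*, 34:593–637, 2006.

[13] D. A. Klarner and R. L. Rivest. A procedure for improving the upper bound for the number of $n$-ominoes. *Canad. J. Math.*, 25:585–602, 1973.

[14] A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, New York, 1993.

[15] M. Li and S. Ghosal. Bayesian detection of image boundaries. *Ann. Statist.*, 45:2190–2217, 2017.

[16] A. Pievatolo and P. J. Green. Boundary detection through dynamic polygons. *J. Roy. Statist. Soc. B*, 60:609–626, 1998.

[17] G. Storvik. A Bayesian approach to dynamic contours through stochastic sampling and simulated annealing. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 16:976–986, 1994.
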